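# Feature Selection for the $k$-means Clustering Problem with $k+\sqrt{k}$ Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature selection for $k$-means clustering has no finite approximation factor with fewer than $k-1$ features. We ask how much each additional feature is worth, and answer the question up to polylogarithmic factors. With $k-1+t$ rescaled features, the best possible factor is $\tilde\Theta(1+k/(t+1)^2)$, and an unsupervised randomized algorithm attains it in expected polynomial time. The best previous bound for $t\le k$ was $O(k^2/t^2)$. In particular, with $k+\sqrt k$ features the factor drops from $O(k)$ to $\mathrm{polylog}(k)$. We also show that bounds obtained by preserving the span of the cluster centers cannot go below $\Omega(k/t)$.

## 1 Introduction

A feature selection algorithm for $k$-means keeps a few columns of the data matrix, rescales them, and passes them to a clustering algorithm. Boutsidis, Mahoney and Drineas [5] gave the first such algorithm with a provable guarantee. They wanted to replace the $k$ artificial features of the SVD by actual ones, and they noted that this required more than $k$ features. Later work [4, 7] reduced their $O(k\log k)$ features to $O(k)$. All of these analyses keep a subspace of dimension about $k$ well conditioned, and their guarantees deteriorate quickly as the number of features approaches $k$.

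We ask how much of this oversampling the clustering problem itself requires. The answer is about $\sqrt k$ features. Below that threshold the approximation factor grows quadratically, and above it the factor is polylogarithmic.

We use the matrix formulation of [5]. The indicator matrix $X\in\mathbb R^{n\times k}$ of a partition into $k$ nonempty clusters has $X_{ij}=1/\sqrt{s_j}$ if point $i$ lies in cluster $j$, whose size is $s_j$. Its other entries are zero.

**Definition 1** [THE K-MEANS OBJECTIVE]
*For $A\in\mathbb R^{n\times d}$, whose rows are points and whose columns are features, let*
$$\mathrm{cost}(A,X)=\|A-XX^TA\|_F^2,\qquad \mathrm{opt}(A)=\min_X \mathrm{cost}(A,X).$$

**Definition 2** [QUALITY OF A SELECTION]
*A selection of $r$ features is a vector $w\in\mathbb R^d_{\ge0}$ with at most $r$ nonzero entries. It defines $\tilde A=A\,\mathrm{diag}(\sqrt w)$, whose zero columns can be discarded. The selection has quality $\alpha$ if, for all $\gamma\ge1$ and all indicator matrices $X$,*
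$$\mathrm{cost}(\tilde A,X)\le\gamma\,\mathrm{opt}(\tilde A)\quad\Longrightarrow\quad \mathrm{cost}(A,X)\le\alpha\gamma\,\mathrm{opt}(A).\tag{1}$$
*Let $\alpha(k,r)$ be the infimum of all $\alpha$ such that every matrix has a selection of $r$ features of quality $\alpha$.*

## 2 The algorithm and its approximation guarantees

Algorithm 1 starts from a rough clustering and charges each feature its share of the clustering error. It then looks for a few features, of small total weighted cost, under which no two centroids move closer together. A greedy pass finds such features but may use too many. The remaining steps increase the weights of a few features so that many others can be dropped.

> **Input:** $A\in\mathbb R^{n\times d}$, integers $k\ge2$ and $t\ge0$.
>
> 1. Compute a constant-factor approximate partition $X_0$, for example by [1]. Let $V$ be its set of centroids, and let $b_j$ be the fraction of $\mathrm{cost}(A,X_0)$ due to feature $j$ (zero if this cost is zero).
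> 2. Rescale the features at random (Lemma 1).
> 3. Separate the pairs of $V$ greedily (Section 4.3). Stop if this uses at most $k-1+t$ features.
> 4. Build a spanning tree on $V$ (Lemma 3). Stop if this already drops enough features.
> 5. Find paths of the tree along which some feature changes in small steps (Lemma 5).
> 6. Apply Lemma 7 repeatedly. Each application either drops enough features and stops, or doubles the number of paths.
>
> **Output:** a selection of $k-1+t$ features.

Algorithm 1: Feature selection for $k$-means with few features beyond $k-1$.

**Theorem 1** *Algorithm 1 runs in expected polynomial time and returns a selection of $k-1+t$ features of quality*
$$O\left(\Big(1+\frac{k}{(t+1)^2}\Big)\log^c k\right),\tag{2}$$
*where $c$ is an absolute constant.*

**Theorem 2** *We have $\alpha(k,k-2)=\infty$ and $\alpha(k,k-1)\ge k-1$. For $0\le t\le k-2$,*
$$\alpha(k,k-1+t)\ \ge\ \frac{k}{4(t+1)^2}.\tag{3}$$
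*These bounds hold even if eqn. (1) is required only for $\gamma=1$ and only for matrices with $k+1$ rows.*

Thus $k+k^{\tau}$ features give the factor $k^{\max\{1-2\tau,\,0\}+o(1)}$, and this exponent is optimal. We make no assumption on the sizes or the separation of the clusters. Theorem 1 rests on the following geometric statement, which steps 2–6 implement.

**Theorem 3** *Let $V\subset\mathbb R^d$ have at most $k$ points, and let $b_1,\dots,b_d\ge0$ have sum at most one. In expected polynomial time we can find $w\ge0$ with at most $k-1+t$ nonzero entries such that*
$$\sum_j w_j(u_j-v_j)^2\ \ge\ \|u-v\|_2^2\quad\text{for all }u,v\in V,\tag{4}$$
*and such that $\sum_jw_jb_j$ is bounded by the expression in eqn. (2).*

Our proof gives $c=73$, and we have not tried to reduce this value. The improvement over earlier work is therefore asymptotic. We do not know whether the logarithmic factors can be removed.

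## 3 Related work

The algorithm of [5] samples $\Theta(k\log(k/\epsilon)/\epsilon^2)$ features by their leverage scores. Its journal version [6] proves the factor $1+(2+\epsilon)\gamma$. Cohen et al. [7] obtain quality $1+\epsilon$ with $O(k/\epsilon^2)$ features.

The closest result is due to Boutsidis and Magdon-Ismail [4]. For any $r>k$ and any reference partition, they select $r$ features and obtain the factor $1+4\gamma/(1-\sqrt{k/r})^2$ relative to that partition. For $r=k+t$ and $1\le t\le k$, this is $O(\gamma k^2/t^2)$, which is the best published bound we know in this range. Theorem 1 improves it by a factor $k/\mathrm{polylog}(k)$ for all $t\le\sqrt k$, and remains better up to $t=k/\mathrm{polylog}(k)$.

Threshold trees for explainable clustering [8] also use few features, although there the tree dictates the partition. Makarychev and Shan [11] achieve the factor $\tilde O(k/t)$ with $k+t$ leaves in expectation. They also show that this is nearly optimal for trees when $\sqrt k\ln^3k<t<k/100$. Our factor is polylogarithmic throughout that range.

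We borrow four ideas:

- The reduction from clustering to distances between centroids follows [7, Section 9].
- The random rescaling is the precision sampling of Andoni, Krauthgamer and Onak [2].
- Separating $k$ points by $k-1$ successive splits is the idea behind Bondy's theorem [3] and the trees of [8].
- We pack edge-disjoint cycles as Erdős and Pósa [9] do.

### 3.1 Connections with spectral sparsification

The analyses of [4, 5] require that no vector in an entire subspace be shortened. So do general ultrasparsifiers [10], whose loss is also quadratic in $k/t$. Eqn. (4) concerns only the $\binom k2$ differences of centroids. The following statement, proved in Section 5, shows that this relaxation is essential.

**Proposition 1** *Let $2(t+1)\le k-1$. There is a set $V\subset\mathbb R^d$ of $k$ points, with costs $b_j=1/d$, for which the following holds. If $w\ge0$ has at most $k-1+t$ nonzero entries and $\sum_jw_jx_j^2\ge\|x\|_2^2$ for all $x\in\mathrm{span}(V-V)$, then $\sum_jw_jb_j\ge k/(16(t+1))$.*

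The example also explains our algorithm. It consists of $\Theta(t)$ polygons, each with about $\ell=\Theta(k/t)$ sides and one feature per side. Dropping a feature of a polygon forces a total weight of about $\ell^2$ on its other features. To preserve the subspace, we can drop only one feature per polygon, so we pay this weight $\Theta(t)$ times.

However, each feature changes in steps of $1/\ell$ around its polygon. With weight $\ell^2$, it separates all vertices of that polygon by itself. To preserve distances, we can therefore drop $\ell-1$ features for each payment. Section 4 shows that a similar saving is available whenever the greedy pass uses too many features.

## 4 The proof of Theorem 1

We prove Theorem 3 in Sections 4.1–4.7 and deduce Theorem 1 in Section 4.8.

### 4.1 Notation

The bounds are monotone in $k$ and the case $|V|=1$ is trivial, so we assume $|V|=k\ge2$. Set
$$L=C\log k,\qquad M=L^{12},\qquad K=L^{17},\qquad \varepsilon=L^{-6},$$
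where $C$ is a sufficiently large absolute constant. In particular, $L$ exceeds every quantity below that is $O(\log k+\log L)$.

A feature is a function $y:V\to\mathbb R$ with a cost $b(y)$. Multiplying $y$ by $a$ multiplies its cost by $a^2$. For a pair $e=uv$, write $|e|=\|u-v\|_2$ and $y(e)=|y(u)-y(v)|$. Features with weights $x_y\ge0$ *cover* $e$ if $\sum_yx_y\,y(e)^2\ge|e|^2$. Their cost is $\sum_yx_yb(y)$. Our task is to cover all pairs.

**Fact 1** [9] *A tree on $k$ vertices together with $s\ge1$ further edges contains at least $100s/L$ edge-disjoint cycles, which can be found in polynomial time.*

To see this, take any graph on $k$ vertices that has a cycle. Repeatedly delete vertices of degree at most one, and then suppress vertices of degree two. Breadth-first search now finds a cycle with $O(\log k)$ edges. Deleting the corresponding cycle of the original graph lowers the dimension of its cycle space by $O(\log k)$. That dimension is initially $s$, so repeating the procedure gives the claim.

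### 4.2 Random rescaling

**Lemma 1** *We can find a pool of rescaled features with the following properties.*

1. *Every pair $e$ has a feature $y$ with $y(e)\ge M|e|$.*
2. *For every pair $e$ and every $g>0$, at most $L(1+M^2|e|^2/g^2)$ features have $y(e)\ge g$.*
3. *The total cost of the pool is at most $L^{26}$.*

*Proof:* Preserving all squared distances and the total cost imposes $\binom k2+1$ linear equations on nonnegative weights. Passing to a basic feasible solution, we may assume that there are at most $k^2$ features $z_j$. Let $\theta=8\ln k$, take independent uniform $U_j\in(0,1)$, and put
$$\xi_j=\min\{\theta/U_j,\,2k^2\},\qquad y_j=M\sqrt{\xi_j}\,z_j .$$

Fix $e$ and let $s_j=z_j(e)^2/|e|^2$, so that $\sum_js_j=1$. The indices with $s_j\ge1/(2k^2)$ contribute at least $1/2$ to this sum. Each of them has $y_j(e)\ge M|e|$ with probability $\min\{1,\theta s_j\}$. Thus the first property fails for $e$ with probability at most $\exp(-\theta/2)=k^{-4}$.

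For $g=2^{-i}M|e|$, the expected number of $j$ with $y_j(e)\ge g$ is at most $4^i\theta$. By Chernoff's bound, this number exceeds $6\cdot4^i\theta$ with probability at most $2^{-6\theta}$. Take a union bound over all pairs and all $0\le i\le\lceil\log_2k\rceil$. The second property follows by monotonicity in $g$, since it is trivial for $g\le M|e|/k$.

Finally, $\mathbf E[\xi_j]=O(\log^2k)$, so Markov's inequality gives the third property. All three hold together with constant probability and can be checked. $\diamond$

### 4.3 The greedy pass

Start with the complete graph $G$ on $V$. While $G$ has an edge, perform the following *step*. Let $e$ be an edge of $G$ maximizing $|e|$, and call $D=|e|$ the *scale* of the step. Choose a pool feature $y$ with $y(e)\ge MD$, and let $E_y=\{f\in G:y(f)\ge D\}$.

- If deleting $E_y$ would increase the number of components, delete only an inclusion-minimal subset of $E_y$ that does so. We call this step a *split* $\nu$, with cut $Y_\nu$ (the deleted set), feature $y_\nu=y$, and scale $D_\nu=D$. It divides one component into two, and every pair in $Y_\nu$ joins these two.
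- Otherwise, delete all of $E_y$ and call $y$ *extra*. The first time this happens to $y$, call $e$ the *witness* of $y$.

There are exactly $k-1$ splits, and the scales never increase. Each pair belongs to the step that deletes it, and the feature of that step covers it with weight one. We will use the following observation.

**Fact 2** *If the earliest step represented on a cycle of pairs is a split $\nu$, then the cycle contains at least two pairs from $Y_\nu$.*

Otherwise the rest of the cycle would still join the two new components after the split.

Let $\mathcal F$ be the set of features used, and let $q$ be the number of extra features. Then $|\mathcal F|\le k-1+q$. If $|\mathcal F|\le k-1+t$, we return $\mathcal F$ with unit weights, at cost at most $L^{26}$. From now on we assume otherwise, so $q\ge t+1$ and $|\mathcal F|\ge k$.

We say that we *finish* if we drop at least $q$ features of $\mathcal F$ and cover all pairs with the rest, at cost at most $L^{73}(1+k/q^2)$. Finishing proves Theorem 3.

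Call a split *simple* if its feature is used in no other step. If $m$ splits are not simple, then
$$k\le|\mathcal F|\le q+(k-1-m)+m/2,$$
so $m<2q$.

Let $R$ be a set of simple splits and let $\nu$ be simple. A pair $f\in Y_\nu$ is *$R$-private* if
$$\sum_{y\in\mathcal F\setminus\{y_\mu\,:\,\mu\in R\cup\{\nu\}\}}y(f)^2<D_\nu^2/K^2.\tag{5}$$
Since $|f|\le D_\nu$, the next fact is immediate.

**Fact 3** *Let $R'\subseteq R$. Drop the features of $R'$ and give weight $K^2$ to the rest of $\mathcal F$. This costs at most $L^{60}$ and covers every pair, except possibly the $R$-private pairs in the cuts $Y_\nu$ with $\nu\in R'$.*

### 4.4 A spanning tree of private pairs

**Lemma 2** *Let $J$ be a finite set and $0<p\le1$. Suppose that, for each $R\subseteq J$, some elements $\nu\in J$ are declared free, in a way that depends only on $\nu$ and $R\setminus\{\nu\}$. Include each element in $R$ independently with probability $p$. Then, with probability at least $p/8$, one of the following holds:*

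*(a) at least $p|J|/8$ elements of $R$ are free;*

*(b) $|R|\le4p|J|$, and at most half of the elements of $J$ are free.*

*Proof:* Let $\sigma$ be the expected number of free elements of $J$. By independence, the expected number of free elements of $R$ is $p\sigma$. That number never exceeds $|J|$, so (a) has probability at least $p/8$ when $\sigma\ge|J|/4$. When $\sigma<|J|/4$, two applications of Markov's inequality show that (b) has probability at least $1/4$. $\diamond$

**Lemma 3** *Either we finish, or we can choose a pair $e_\nu\in Y_\nu$ for every split and declare at most $qL$ splits special, so that the following holds. The other splits, called ordinary, are simple. If $\mathcal F^\circ$ consists of the extra features and the features of the ordinary splits, then*
$$\sum_{y\in\mathcal F^\circ\setminus\{y_\nu\}}y(e_\nu)^2\le D_\nu^2/K^2\quad\text{for every ordinary }\nu.\tag{6}$$

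*Proof:* Declare the non-simple splits special, and let $J$ be the set of simple splits. While $|J|\ge8q$, apply Lemma 2 with $p=8q/|J|$, calling $\nu$ free if $Y_\nu$ has no $R$-private pair.

In case (a), drop the features of the free members of $R$. There are at least $q$ of them, so we finish by Fact 3.

In case (b), declare the at most $32q$ members of $R$ special. Declare each non-free $\nu\in J\setminus R$ ordinary, and let $e_\nu$ be an $R$-private pair of $Y_\nu$. This pair satisfies eqn. (6), because all members of $R$ are special. Continue with the remaining members of $J$, which number at most $|J|/2$.

After $O(\log k)$ rounds fewer than $8q$ splits remain, and we declare them special. For special splits, choose $e_\nu\in Y_\nu$ arbitrarily. $\diamond$

By Fact 2, the $k-1$ pairs $e_\nu$ form a spanning tree $T$. We identify each split with its tree edge. The *length* $\lambda(f)$ of any pair $f$ is the square of the scale of its step. Lengths of paths, and distances in $T$, are sums of these lengths.

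### 4.5 From cycles to ramps

A *ramp* consists of a path $P$ of ordinary edges and a feature $y\in\mathcal F^\circ$ whose values at the ends of $P$ differ by some $\Delta>0$, subject to
$$y(e)\le\Delta/L^8\ \text{ and }\ y(e)^2\le\lambda(e)\ \text{ for all }e\in P,\qquad \lambda(P)\le kL^{38}\Delta^2.\tag{7}$$
Its *price* is $b(y)\lambda(P)/\Delta^2$. A *system* is a collection of edge-disjoint ramps of total price at most $L^{64}$.

Let $Z$ be a cycle of pairs. An ordinary edge $e_\mu\in Z$ is *blocked* by another edge $f\in Z$ if $y_\mu(f)\ge D_\mu/M$. It is *good* if no edge of $Z$ blocks it. For any set $S$ of ordinary edges of $Z$, the members of $S$ blocked by $f$ have total length at most
$$M^2\sum_{e_\mu\in S\setminus\{f\}}y_\mu(f)^2.\tag{8}$$

**Lemma 4** *Suppose that all but at most $L^3$ edges of $Z$ are ordinary tree edges. Let $\Lambda>0$ be the total length of these ordinary edges, and let $b(Z)$ be the total cost of their features. If the good edges have total length $\Lambda'\ge\Lambda/L^9$, then $Z$ contains a ramp of price at most $L^{38}b(Z)$.*

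*Proof:* The good edges of length at least $\Lambda'/(2k)$ have total length at least $\Lambda'/2$. One of them, say $e_\mu$, therefore has $b(y_\mu)/D_\mu^2\le2b(Z)/\Lambda'$.

Remove $e_\mu$ and all non-ordinary edges from $Z$. At most $L^3+1$ paths remain. Since $y_\mu(e_\mu)\ge D_\mu$ and $e_\mu$ is good, the end-to-end differences of $y_\mu$ on these paths sum to at least $(1-L^3/M)D_\mu$. So one path $P$ has $\Delta\ge D_\mu/L^4$.

Each $e\in P$ has $y_\mu(e)<D_\mu/M\le\Delta/L^8$, and eqn. (6) gives $y_\mu(e)^2\le\lambda(e)$. Also,
$$\lambda(P)/\Delta^2\le L^{17}\Lambda'/D_\mu^2\le2kL^{17}.$$
Thus $(P,y_\mu)$ is a ramp, and its price is at most $2L^{17}b(Z)$. $\diamond$

**Lemma 5** *We can find a system of at least $q/L$ ramps.*

*Proof:* Add the $q$ witnesses to $T$ and apply Fact 1. There are at most $2qL$ witnesses and special edges in total. Hence at least $q/L$ of the edge-disjoint cycles contain at most $L^3$ of them.

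Fix such a cycle $Z$. By Fact 2, its earliest edge is the witness of an extra feature $y$, at some scale $D$. The witness has $y$-difference at least $MD$. Every other edge $f\in Z$ survived that step, so $y(f)<D$. All edges of $Z$ have $|f|\le D$ and $\lambda(f)\le D^2$. Let $\Lambda$ be the total length of the ordinary edges of $Z$.

*Case 1: $\Lambda\le L^{54}D^2$.* Remove the non-ordinary edges. At most $L^3$ paths remain, and the end-to-end differences of $y$ on them sum to at least $(M-L^3)D$. So one path $P$ has $\Delta\ge L^8D$, and then $\lambda(P)/\Delta^2\le L^{38}$. Together with eqn. (6), this shows that $(P,y)$ is a ramp of price at most $L^{38}b(y)$.

*Case 2: $\Lambda>L^{54}D^2$.* By eqns. (6) and (8), the edges blocked by ordinary edges have total length at most $M^2\Lambda/K^2=\Lambda/L^{10}$.

Now fix a non-ordinary $f\in Z$ and let $g=2^{-i}D$ with $i\ge1$. By the second property in Lemma 1, $f$ blocks at most $2LM^4D^2/g^2$ edges with $g<D_\mu\le2g$. Their total length is at most $8LM^4D^2$. The edges with $D_\mu^2\le D^2/k$ have total length at most $D^2$, and $O(\log k)$ values of $i$ account for all others. Hence $f$ blocks total length at most $L^2M^4D^2=L^{50}D^2$.

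All non-ordinary edges together block length at most $L^{53}D^2\le\Lambda/L$. The good edges therefore have length at least $\Lambda/2$, and Lemma 4 gives a ramp.

Each feature of $\mathcal F^\circ$ corresponds to exactly one witness or ordinary edge. Since the cycles are edge-disjoint, the total price is at most $L^{38}\cdot L^{26}=L^{64}$. $\diamond$

### 4.6 From ramps to clean edges

To drop $y_\nu$, we must cover all private pairs of $Y_\nu$, not just $e_\nu$. We therefore look for edges across which the feature of a ramp separates two whole neighborhoods.

Fix a subtree $T'$ of $T$ and a feature $y$. The two *half-balls* of an edge $e=uv$ of $T'$ are the sets of vertices of $T'$ within distance $\varepsilon\lambda(e)$ of $u$ and of $v$, respectively. They are disjoint, and their union is the *ball* $B(e)$. Define $B^+(e)$ in the same way with radius $2\varepsilon\lambda(e)$.

The edge $e$ is *clean* if $y(e)>0$ and, on each half-ball, $y$ differs from its value at the center by at most $y(e)/4$. A *packing* is a nonempty set of clean edges with pairwise disjoint balls. Put $c(e)=\lambda(e)/y(e)^2$, which is infinite if $y(e)=0$, and let $c(J)=\max_{e\in J}c(e)$.

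**Lemma 6** *If $(P,y)$ is a ramp in $T'$, we can find a packing $J$ in $T'$ with*
$$|J|\ge L^5\qquad\text{and}\qquad c(J)\le L^5|J|\,\lambda(P)/\Delta^2 .$$

*Proof:* We will show that every edge $e$ of $T'$ with $y(e)>0$ has the following property.

$(*)$ There is a packing $J_e$, with all its balls inside $B^+(e)$, such that $c(J_e)\le c(e)|J_e|$.

We first show how to combine such packings along a path. Let $Q$ be a path with end-to-end difference $\Delta_Q>0$. Suppose that its edges with $y(e)>0$ satisfy $(*)$, and that all its edges satisfy
$$y(e)\le\Delta_Q,\qquad c(e)\ge\frac{\lambda(Q)}{kL^{38}\Delta_Q^2}.\tag{9}$$
We claim that there is a packing $J$, with balls inside $\bigcup_{e\in Q}B^+(e)$, such that
$$|J|\ge\frac{\Delta_Q}{L^3\max_{e\in Q}y(e)},\qquad c(J)\le L^5|J|\frac{\lambda(Q)}{\Delta_Q^2}.\tag{10}$$

The edges of $Q$ with $y(e)\ge\Delta_Q/(2k)$ have $\sum y(e)\ge\Delta_Q/2$. By eqn. (9), their lengths lie between $\lambda(Q)/(4k^3L^{38})$ and $\lambda(Q)$. Divide them into at most $L^2/8$ classes, within each of which both $y(e)$ and $\lambda(e)$ vary by a factor of at most two. Some class has $\sum y(e)\ge4\Delta_Q/L^2$.

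Let $S$ consist of the first, third, fifth, and subsequent odd-numbered edges of this class along $Q$. Any two members of $S$ are separated by another edge of the class, so their sets $B^+(e)$ are disjoint. Each $e\in S$ satisfies
$$y(e)\ge\frac{\Delta_Q}{L^2|S|},\qquad\lambda(e)\le\frac{2\lambda(Q)}{|S|},\qquad\text{and hence}\qquad c(e)\le2L^4|S|\frac{\lambda(Q)}{\Delta_Q^2}.$$
For some power of two $m\ge1$, at least $4|S|/L$ members of $S$ have $m\le|J_e|<2m$. Let $J$ be the union of their packings. Then $|J|\ge4m|S|/L$ and $c(J)\le4mL^4|S|\lambda(Q)/\Delta_Q^2$. These inequalities, with the lower bound on $y(e)$, give eqn. (10).

We now prove $(*)$ by induction on $\lambda(e)$. If $e$ is clean, take $J_e=\{e\}$. Otherwise, some path $Q$ starting at an endpoint of $e$ has $\lambda(Q)\le\varepsilon\lambda(e)$ and $\Delta_Q>y(e)/4$. Every $f\in Q$ is shorter than $e$ and has $B^+(f)\subseteq B^+(e)$.

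If some $f\in Q$ has $c(f)\le c(e)$, take $J_e=J_f$. If not, every $f\in Q$ satisfies
$$y(f)^2\le\frac{\lambda(f)}{c(e)}\le\varepsilon\,y(e)^2\le\Delta_Q^2,\qquad\frac{\lambda(Q)}{\Delta_Q^2}\le16\varepsilon\,c(e)\le c(f).$$
So eqn. (9) holds, and eqn. (10) gives a packing $J_e$ with $c(J_e)\le16\varepsilon L^5c(e)|J_e|\le c(e)|J_e|$. This proves $(*)$, and it computes each $J_e$ once.

Finally, eqn. (7) implies eqn. (9) for $Q=P$. It also turns the first bound of eqn. (10) into $|J|\ge L^5$. $\diamond$

### 4.7 Dropping features or doubling the system

**Lemma 7** *Given a system of $N\ge q/L$ ramps, we can either finish or find a system of at least $2N$ ramps.*

*Proof:* Write the ramps as $(P_i,h_i)$. Extend the paths $P_i$ to subtrees $T_i$ that partition the edges of $T$, by repeatedly attaching an unassigned edge to a subtree that it touches. Call a vertex *shared* if it lies in several subtrees. Since $\sum_i|V(T_i)|=k-1+N$, there are fewer than $2N$ incidences between subtrees and shared vertices.

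Keep only those indices $i$ for which the price is at most $4L^{64}/N$ and $T_i$ has at most $4k/N$ edges. At least $N/2$ indices remain. For each of them, apply Lemma 6 in $T_i$ to get a packing $J_i$ for the feature $h_i$. Let $s=\sum_i|J_i|$, so that $s\ge NL^5/2$.

From $\bigcup_iJ_i$ remove the edges whose balls contain a shared vertex, the special edges, and the ordinary edges whose feature is one of the $h_i$. This removes at most $2N+qL+N\le2NL^2$ edges. The remaining set $J$ therefore satisfies
$$|J|\ge s/2\ge NL^4 .$$
The balls of its members contain no shared vertex. Hence they coincide with the corresponding balls in $T$, and they are pairwise disjoint.

For $\nu\in J$, call $f\in Y_\nu$ *near* if it has an endpoint in each half-ball of $e_\nu$, and *far* otherwise. Apply Lemma 2 to $J$ with $p=L^{-2}$, calling $\nu$ free if every $R$-private pair of $Y_\nu$ is near.

*Case (a).* Let $a_i$ be the number of free members of $R$ in $J_i$. Then $\sum_ia_i\ge ps/16$. The indices with $a_i\ge p|J_i|/32$ contribute at least $ps/32\ge NL\ge q$ to this sum. Choose a minimal set $I$ of such indices with $\sum_{i\in I}a_i\ge q$. By minimality,
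$$\sum_{i\in I}|J_i|\le32L^2q+4k/N.$$

Drop the features of the free members of $R$ in $\bigcup_{i\in I}J_i$, and give weight $K^2$ to the rest of $\mathcal F$. No $h_i$ has been dropped. For each $i\in I$, increase the weight of $h_i$ by $x_i=4c(J_i)$.

By Fact 3, we only need to check an $R$-private pair $f$ of a dropped split $\nu\in J_i$. This pair is near and $e_\nu$ is clean, so $h_i(f)\ge h_i(e_\nu)/2$. Therefore
$$x_ih_i(f)^2\ge\lambda(e_\nu)=D_\nu^2\ge|f|^2 .$$
By Lemma 6 and the bound on the price, $x_ib(h_i)\le16L^{69}|J_i|/N$. Since $N\ge q/L$, the total cost is at most
$$L^{60}+16L^{69}\left(\frac{32L^2q}{N}+\frac{4k}{N^2}\right)\le L^{73}\left(1+\frac{k}{q^2}\right).$$
So we finish.

*Case (b).* At least $|J|/2$ splits $\nu\in J$ have a far $R$-private pair. Choose one such pair $f_\nu$ for each, and call it the *twin* of $e_\nu$. It differs from $e_\nu$, which is near.

Say that two of these splits conflict if the twin of one has an endpoint in the ball of the other. The balls are disjoint, so any $m$ splits span at most $2m$ conflicts. We can therefore greedily choose a conflict-free set $J'$ with $|J'|\ge|J|/10$.

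Add the twins of $J'$ to $T$. Fact 1 gives at least $10|J|/L$ edge-disjoint cycles. Discard those that contain a special edge, a tree edge of $R$, or more than $L$ twins. This discards at most
$$qL+4|J|/L^2+|J|/L\le3|J|/L$$
cycles, so at least $2N$ remain. We show that Lemma 4 applies to each remaining cycle $Z$.

Call a tree edge of $Z$ *single* if it has no twin on $Z$, and let $\Lambda_1$ be the total length of the single edges. Let $\nu$ be the earliest split represented on $Z$. By Fact 2, $Z$ contains both $e_\nu$ and $f_\nu$.

Since $f_\nu$ is far, one half-ball of $e_\nu$ contains neither endpoint of $f_\nu$. Since $J'$ is conflict-free, this half-ball contains no endpoint of any other added twin. Follow $Z$ from the center of this half-ball, away from $e_\nu$, until it first leaves the half-ball. We traverse a path of $T$ of length greater than $\varepsilon D_\nu^2$. Each edge of this path touches $B(e_\nu)$, so it is not in $J$ and is single. Hence $\Lambda_1>\varepsilon D_\nu^2$.

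At most $2L$ edges of $Z$ are twins or non-single tree edges, and each has length at most $D_\nu^2$. Consequently,
$$\lambda(Z)\le(1+2L^7)\Lambda_1\le L^8\Lambda_1 .$$
Moreover, every $f\in Z$ satisfies
$$\sum_{e_\mu\text{ single},\ e_\mu\ne f}y_\mu(f)^2\le\lambda(f)/K^2 .$$
For a tree edge this follows from eqn. (6). For a twin $f_{\nu'}$ it follows from eqn. (5), because no single edge of $Z$ belongs to $R\cup\{\nu'\}$.

By eqn. (8), the blocked single edges have total length at most $M^2\lambda(Z)/K^2\le\Lambda_1/L^2$. The good edges thus have length at least $\Lambda_1/2\ge\lambda(Z)/L^9$. Lemma 4 gives a ramp in $Z$ of price at most $L^{38}b(Z)$. These ramps are edge-disjoint, and their total price is at most $L^{64}$. $\diamond$

*Proof of Theorem 3:* If we have not stopped in Section 4.3 or in Lemma 3, take the system of Lemma 5 and apply Lemma 7 repeatedly. A system has at most $k-1$ ramps, so we finish after $O(\log k)$ applications.

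The only random choices are those of Lemmas 1 and 2. Each succeeds with probability at least $1/\mathrm{poly}(k)$, and we repeat it until we observe success. All other operations take polynomial time. $\diamond$

### 4.8 The proof of eqn. (2) of Theorem 1

Let $F_0=\mathrm{cost}(A,X_0)=O(\mathrm{opt}(A))$. Write $A=A_0+E$, where $A_0=X_0X_0^TA$, so that the rows of $A_0$ are points of $V$. Take $w$ from Theorem 3, and put $W=\mathrm{diag}(\sqrt w)$ and $\beta=\max\{1,\sum_jw_jb_j\}$. By the definition of the $b_j$,
$$\mathrm{opt}(\tilde A)\le\mathrm{cost}(\tilde A,X_0)=\|EW\|_F^2\le\beta F_0.\tag{11}$$

Let $X$ be $\gamma$-approximate for $\tilde A=AW$, and let $\Pi=I-XX^T$. The cost of a cluster is the sum of its squared pairwise distances divided by its size. Eqn. (4) therefore implies $\|\Pi A_0\|_F\le\|\Pi A_0W\|_F$. Since $\Pi$ is an orthogonal projector,
$$\begin{aligned}\|\Pi A\|_F&\le\|\Pi A_0W\|_F+\|E\|_F\\&\le\|\Pi AW\|_F+\|EW\|_F+\|E\|_F\\&\le\big(\sqrt{\gamma\beta}+\sqrt\beta+1\big)\sqrt{F_0}.\end{aligned}$$
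The last line uses eqn. (11) twice. Thus $\mathrm{cost}(A,X)\le9\gamma\beta F_0$, which proves Theorem 1. $\diamond$

## 5 The proofs of Theorem 2 and Proposition 1

### 5.1 Polygons with one feature per side

Let $1\le s\le k-1$ and $\ell=\lceil k/s\rceil\ge2$. Choose integers $\ell_1,\dots,\ell_s\ge\ell$ with $\sum_i(\ell_i-1)=k-1$. Divide $d=k-1+s$ features into blocks of these sizes. For a feature $j$ in block $i$, let
$$\mathbf v_j=\mathbf e_j-\mathbf 1_i/\ell_i,$$
where $\mathbf e_j$ is the $j$-th unit vector and $\mathbf 1_i$ is the indicator vector of the block.

The vectors of one block sum to zero, so their partial sums form a closed polygon through the origin. Let $V$ be the set of vertices of all $s$ polygons. It has exactly $k$ points, all orthogonal to the all-ones vector $\mathbf 1$.

Vertices that are $a$ steps apart on polygon $i$ have squared distance $a(1-a/\ell_i)$, and different polygons lie in orthogonal subspaces. Hence all squared distances in $V$ are at least $1-1/\ell$. If $w_j=0$ for a feature $j$ of block $i$, then the side $\mathbf v_j$ has weighted squared length
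$$\frac1{\ell_i^2}\sum_{j'\in\text{block }i}w_{j'}.\tag{12}$$

### 5.2 The proof of Theorem 2

A partition of $k+1$ points into $k$ clusters merges exactly one pair, at a cost of half its squared distance.

Take $s=t+1$, so that $d=k+t$. Let the rows of $A$ be the points of $V$ together with $\delta\mathbf 1$, where $\delta>1/\ell$. Merging $0$ with $\delta\mathbf 1$ costs $\delta^2d/2$. Every other merge costs at least $(1-1/\ell)/2$.

A selection of $k-1+t$ features omits some feature $j$. If $w\ne0$, the quantity in eqn. (12) is strictly smaller than $\delta^2\sum_{j'}w_{j'}$, the weighted squared distance from $0$ to $\delta\mathbf 1$. Every optimal partition of $\tilde A$ then merges some other pair. If $w=0$, all partitions are optimal for $\tilde A$. Letting $\delta$ decrease to $1/\ell$ gives
$$\alpha(k,k-1+t)\ge\frac{\ell(\ell-1)}{k+t}.$$
For $t=0$ this equals $k-1$. In general, $\ell-1\ge\ell/2$, $\ell\ge k/(t+1)$ and $k+t\le2k$, which gives eqn. (3).

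For $k-2$ features, take two copies of the origin and the $k-1$ unit vectors of $\mathbb R^{k-1}$. Here $\mathrm{opt}(A)=0$. Some feature $j$ is omitted, and merging $\mathbf e_j$ with a copy of the origin is optimal for $\tilde A$ but has positive cost for $A$. $\diamond$

### 5.3 The proof of Proposition 1

Take $s=2(t+1)$. The span of $V-V$ consists of all vectors that sum to zero on each block. No block can omit two features $j$ and $j'$, since $\mathbf e_j-\mathbf e_{j'}$ would then have weighted length zero. At least $t+1$ blocks therefore omit a feature.

By eqn. (12), each such block has total weight at least $\ell_i(\ell_i-1)\ge\ell^2/2$. Since $d\le2k$ and $\ell\ge k/(2(t+1))$,
$$\sum_jw_jb_j\ge\frac{(t+1)\ell^2}{4k}\ge\frac{k}{16(t+1)}.\qquad\diamond$$
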